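# A Sharp Sample Size for Removing Additive Effects From Simulations With Dependent Inputs

Claude

*Autonomous unpublished manuscript*

With independent inputs, Latin hypercube sampling removes the additive part of the integrand from the variance (Stein 1987). This article finds how many runs $N$ are needed, in the worst case, to obtain that reduction without bias when the inputs are dependent. The answer is governed by the factor $\kappa$ by which Hoeffding's inequality for the inputs must be weakened, whatever their number. If $\kappa\log N/N\to0$, there are sampling schemes in which every point has exactly the required joint distribution and every additive function of bounded Sobolev norm is asymptotically filtered out of every integrand of bounded variance. With bounded fourth moments, the estimate is asymptotically normal. The condition on $N$ is sharp in the worst case, including the logarithm. For Gaussian copulas and well-conditioned log-concave inputs, additive functions of bounded variation contribute only $O(N^{-2}\log N)$ to the variance. The schemes are not Latin hypercubes in the literal sense, and the general result is an existence theorem.

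KEY WORDS: Latin hypercube sampling; Variance reduction; Dependent random variables; High dimensions; Gaussian coupling.

## 1. INTRODUCTION

Let the input $X=(X_1,\ldots,X_K)$ of a computer model have distribution $F$, and let $h(X)$ be an output whose mean is wanted. From runs at points $\mathbf X_1,\ldots,\mathbf X_N$ we form

$$\bar h=N^{-1}\sum_{j=1}^N h(\mathbf X_j).$$

For independent inputs and a Latin hypercube sample (McKay, Beckman, and Conover 1979), Stein (1987) proved that

$$N\operatorname{var}\bar h\to\inf_a\operatorname{var}(h-a),\tag{1}$$

where $a(x)=\sum_k a_k(x_k)$ ranges over additive functions. See Owen (1992) for a central limit theorem. The appeal of (1) is that one sample deals with all $K$ main effects, although none has been specified or fitted.

Stein sought the same benefit for dependent inputs. Dependence may be present in the model, and it also arises when variables are transformed to make $h$ more nearly additive. He proposed a rank procedure, related to that of Iman and Conover (1982), and warned that it could be biased and could do worse than simple random sampling.

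For fixed $K$, Packham and Schmidt (2010) and Aistleitner, Hofer, and Tichy (2012) found the limiting distribution of that procedure. They obtained variance reduction for monotone $h$ under restrictions on the copula. Mondal and Mandal (2019) avoided bias by stratifying successive conditional distributions, which filters functions that are additive in the new variables instead of the original ones.

Balanced sampling gives another approach (Harshaw, Sävje, Spielman, and Zhang 2024). For any $F$ and any feature map $\Phi$ of diameter $D$, Ercan (2026, theorem 1.6) constructs an unbiased scheme with

$$\operatorname{var}\bar h\le 5.569\,N^{-1}\operatorname{var}(h-\langle u,\Phi\rangle)+2.038\,N^{-2}D^2\|u\|^2 .$$

For the additive functions considered here and continuous marginals, $D^2\ge K/3$. Such a bound therefore requires $N$ to be much larger than $K$, however weak the dependence.

In Section 2, I define a measure of dependence $\kappa$. In Section 3, I show that, for every $F$, it suffices that $N/\log N$ be large compared with $\kappa$. Section 4 gives faster rates for Gaussian and log-concave dependence, and Section 5 gives lower bounds. In Section 6, I apply the results to transformed variables. Proofs are in the appendixes. Throughout, $C$ denotes an absolute constant that may change from line to line.

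## 2. EXACT SCHEMES AND A MEASURE OF DEPENDENCE

An *exact scheme* of size $N$ for $F$ is a joint distribution of $\mathbf X_1,\ldots,\mathbf X_N$ under which each $\mathbf X_j$ has distribution $F$. It makes $\bar h$ unbiased for every integrable $h$. None of the schemes below depends on $h$. Means, variances, and standard deviations (sd) of functions refer to $F$.

Write $\operatorname{osc}g=\sup g-\inf g$. Let $\kappa=\kappa(F)$ be the smallest number such that

$$E\exp\Big\{\sum_k[a_k(X_k)-Ea_k(X_k)]\Big\}\le\exp\Big\{\frac\kappa8\sum_k(\operatorname{osc}a_k)^2\Big\}\tag{2}$$

for all bounded measurable $a_1,\ldots,a_K$. Hoeffding's lemma gives $\kappa\le1$ for independent inputs. Together with Hölder's inequality it gives $\kappa\le K$ for every $F$. The following bounds do not involve $K$:

1. For a Gaussian copula, $\kappa$ is at most the largest eigenvalue of the correlation matrix, which may be singular (Chen, Dafnis, and Paouris 2015).
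2. For a stationary Markov chain whose transition operator has $L^2$ norm $\rho<1$ on functions of mean 0, $\kappa\le(1+\rho)/(1-\rho)$ (Fan, Jiang, and Sun 2021).
3. If the inputs are functions of independent variables, each of which enters at most $q$ inputs, then $\kappa\le q$ (Finner 1992).

I measure the roughness of main effects on the quantile scale. Let $F_k$ be the distribution function of $X_k$. For $a(x)=\sum_k\phi_k(F_k(x_k))$ with each $\phi_k$ absolutely continuous, put

$$\|a\|_S^2=\sum_k\int_0^1\phi_k'(t)^2\,dt .$$

A bound on $\|a\|_S$ does not force sparsity, since it allows $K$ smooth main effects, each of size $K^{-1/2}$. By (2),

$$E\exp(a-Ea)\le\exp(\kappa\|a\|_S^2/8).\tag{3}$$

## 3. THE VARIANCE AND ASYMPTOTIC DISTRIBUTION UNDER ARBITRARY DEPENDENCE

**Theorem 1.** For every distribution $F$ on $\mathbb R^K$, every $N\ge2$, and every $0<\varepsilon\le1$, there is an exact scheme such that

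$$N^{1/2}\operatorname{sd}(\bar h)\le\operatorname{sd}(h-a)+\varepsilon\operatorname{sd}(h)+C\varepsilon^{-7}\Big(\frac{\kappa\log N}{N}\Big)^{1/2}\|a\|_S\tag{4}$$

for all $h\in L^2(F)$ and all additive $a$ with $\|a\|_S<\infty$.

No density or Markov structure is assumed. Taking $a=0$ shows that the standard error never exceeds $1+\varepsilon$ times that of simple random sampling.

The proof uses additivity only through (3). Consider any linear space of functions with a Hilbert seminorm satisfying

$$E\exp(f-Ef)\le\exp(\|f\|^2/2).\tag{5}$$

Theorem 1 then holds with $f$ in place of $a$ and $\|f\|$ in place of $\kappa^{1/2}\|a\|_S$.

Let $W$ be the quadratic Wasserstein distance, that is, the smallest root mean squared difference between two random vectors with given distributions.

**Theorem 2.** If $N\ge C\varepsilon^{-3}$, the scheme in Theorem 1 can be chosen so that, in addition, for all $h\in L^4(F)$,

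$$W\big(N^{1/2}(\bar h-Eh),\ \mathcal N(0,N\operatorname{var}\bar h)\big)\le C\varepsilon^{1/4}\|h-Eh\|_4 .$$

Choosing $\varepsilon=\{(1+\kappa)\log N/N\}^{1/16}$ for large $N$ gives the following.

**Corollary 1.** Let $F_N$ be distributions in any numbers of variables, with

$$\kappa(F_N)\log N/N\to0 .\tag{6}$$

There are exact schemes such that

$$N\operatorname{var}\bar h_N\le\operatorname{var}(h_N-a_N)+o(1)$$

whenever $\operatorname{var}h_N$ and $\|a_N\|_S$ are bounded. If the fourth central moments of $h_N$ are bounded, the distance in Theorem 2 tends to 0.

For $\kappa\ge2$, condition (6) says that $N/(\kappa\log\kappa)\to\infty$. It holds automatically when $F$ is fixed. Functions with $\|a\|_S<\infty$ are dense among sums of square integrable main effects. Thus, for every fixed $F$ and $h\in L^2(F)$, the limit superior of $N\operatorname{var}\bar h$ is at most the right side of (1).

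The construction divides the sample into blocks, each of which is a simple random sample. The block totals of all the main effects are coupled to one Gaussian vector per block, and these vectors are then made to sum to zero. The difficulty is that the Gaussian vectors have far more coordinates than a block has points. The following result overcomes it.

**Proposition 1.** Let $Y_1,\ldots,Y_n$, $n\ge2$, be independent copies of a vector $Y\in\mathbb R^p$ with $Ee^{u\cdot Y}\le e^{|u|^2/2}$ for all $u$. For $0<\varepsilon\le1$ there are a nonrandom matrix $M$ and a standard normal vector $U$, defined jointly with the $Y_j$, such that for all $u$,

$$\Big\|u\cdot\Big(\sum_jY_j-MU\Big)\Big\|_2\le\varepsilon n^{1/2}\operatorname{sd}(u\cdot Y)+C\varepsilon^{-6}(\log n)^{1/2}|u| .\tag{7}$$

The Wasserstein bounds of Zhai (2018) and Eldan, Mikulincer, and Zhai (2020) for bounded vectors need $n$ to exceed the dimension before the relative error is small. Courtade, Fathi, and Pananjady (2019) avoid this under a Poincaré inequality. In (7), $Y$ may be discrete, and its variances may be arbitrarily small compared with its subgaussian constant. The last term grows only logarithmically in $n$, which is what produces the sharp condition (6).

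Proposition 1 is proved in Appendix A, and Theorems 1 and 2 in Appendix B.

## 4. GAUSSIAN AND LOG-CONCAVE DEPENDENCE

A different construction gives faster rates in two cases.

**(G)** $X$ is normal with standard marginals, and $\Lambda$ is the largest eigenvalue of its correlation matrix. The matrix may be singular.

**(L)** $X$ has density $e^{-V}$, where $V$ is twice continuously differentiable, $\nabla^2V\ge I$, and $\partial_k^2V\le\beta$ for all $k$. Here $\Lambda=\beta^2$.

For a function of one variable, define

$$[g]^2=\frac1\pi\iint\Big(\frac{g(x)-g(y)}{x-y}\Big)^2e^{-(x-y)^2/4}\,dx\,dy .$$

This seminorm measures half a derivative.

**Theorem 3.** Assume (G) or (L). For every $N$ and $0<\theta<1$ there is an exact scheme such that

$$\operatorname{var}\bar h\le\frac{\operatorname{var}(h-a)}{(1-\theta)N}+\frac{\Lambda}{\theta N^2}\sum_k[a_k]^2\tag{8}$$

for all $h\in L^2(F)$ and all $a=\sum_ka_k(x_k)$ with $a_k\in L^2(F_k)$.

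Total variation, written $\operatorname{TV}$, gives a version that allows arbitrary marginals and discontinuous main effects.

**Corollary 2.** Suppose that each input is a nondecreasing function of the corresponding component of a vector satisfying (G) or (L). For $N\ge2$ and $0<\theta\le\frac12$ there is an exact scheme such that, for all $h\in L^2(F)$ and additive $a$,

$$\operatorname{var}\bar h\le(1+4\theta)\frac{\operatorname{var}(h-a)}N+\frac{C\Lambda\log N}{\theta N^2}\sum_k\operatorname{TV}(a_k)^2 .$$

In particular, the number of points whose $k$th component lies in a given interval has variance at most $C\theta^{-1}\Lambda\log N$, for every $k$ and every interval. This variance can be of order $N$ for simple random sampling, and it is bounded for a Latin hypercube. For bounded $\Lambda$, all the marginals are thus stratified to within a logarithmic factor, however many there are. The proofs are in Appendix C.

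## 5. LOWER BOUNDS

**Theorem 4.** Let $N\ge2$.

(a) For every $K$ there are a distribution on $\mathbb R^K$ with $\kappa\le2K/\log N$ and an additive $h$ with $\|h\|_S^2\le2N/K$ and $\operatorname{var}h\le\frac12$, such that every exact scheme has $N\operatorname{var}\bar h\ge\frac14$.

(b) There is a distribution satisfying (G), with $\Lambda<11N$, such that every exact scheme has

$$N\operatorname{var}\bar h\ge\tfrac12\operatorname{var}h>.09$$

for some function $h(x)=\frac12\{\cos(\sqrt2x_k)-\cos(\sqrt2x_l)\}$.

Taking $K=\lceil cN\rceil$ in (a), with $c>0$ arbitrarily small, shows that the limit 0 in (6) cannot be replaced by any positive constant. The cosine in (b) can be approximated in $L^2$ by a fixed smooth function of compact support. Hence, under (G), the factor $\Lambda$ in (8) cannot be replaced by any function that is $o(\Lambda)$.

These are worst-case statements, and a particular $F$ may need fewer runs. The proof is in Appendix D.

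## 6. APPLICATION TO TRANSFORMED VARIABLES

In his printer actuator example, Stein (1987, sec. 6) replaced two of six normal inputs by fitted linear combinations. Two estimates improved greatly and two became slightly worse. The preceding results allow transformed variables to be added while the original ones are kept.

Let $Z$ be standard normal in $\mathbb R^d$, and let $b_1,\ldots,b_K$ be unit vectors spanning $\mathbb R^d$. The variables $X_k=b_k\cdot Z$ satisfy (G), with $\Lambda$ equal to the largest eigenvalue of $\sum_kb_kb_k'$. If the $b_k$ consist of $q$ orthonormal bases, then $\Lambda=q$.

By (8), one sample therefore filters the smooth main effects of all $q$ coordinate systems once $N$ is large compared with $q$. The number of directions can be any quantity that is $o(Nd)$, and the example proving Theorem 4(b) shows that $11Nd$ directions can be too many. By comparison, the exact stratification of Jourdain, Lapeyre, and Sabino (2011) uses at most $d$ linearly independent directions.

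The same construction handles nonlinear transformations.

**Corollary 3.** Let $Z$ be standard normal in $\mathbb R^d$, and let $T:\mathbb R^d\to\mathbb R^p$ have Lipschitz constant 1. For every $N$ and $0<\theta<1$ there is an exact scheme for $Z$ such that, for all square integrable $h$ and all $u\in\mathbb R^p$,

$$\operatorname{var}\bar h\le\frac{\operatorname{var}(h-u\cdot T)}{(1-\theta)N}+\frac{|u|^2}{\theta N^2}.$$

Neither $d$ nor $p$ appears in this bound.

## 7. CONCLUSIONS

The variance reduction that Stein found for Latin hypercube sampling does not require independence. For main effects of bounded Sobolev norm, it can be obtained without bias for any joint distribution once $N/\log N$ is large compared with $\kappa$. No weaker condition on $N$ and $\kappa$ suffices for all distributions.

The power of $\varepsilon$ in (4) has not been optimized, and the proof of Theorem 1 supplies no efficient algorithm. The scheme of Theorem 3 is a limit of explicit recursions, each of which is itself exact, but I have not studied their cost. I do not know whether a bound like (8), with additional logarithms, holds for every $F$.

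## APPENDIX A: THE GAUSSIAN COUPLING

For matrices, $\|\cdot\|_1$ is the trace norm, and inequalities refer to the positive semidefinite order. I use four known results.

1. There is an absolute constant $c_0$ such that, if $Ee^{u\cdot Y}\le e^{|u|^2/2}$ for all $u$, then $Y=c_0E(G\mid Y)$ for some jointly defined standard normal $G$ (van Handel 2025).
2. A probability distribution whose density with respect to $\mathcal N(0,I)$ is log-concave is the image of $\mathcal N(0,I)$ under a map with Lipschitz constant 1 (Caffarelli 2000).
3. Let $H,H^*$ be random $d\times d$ matrices, bounded above and below by positive multiples of $I$, with $E\operatorname{tr}H=E\operatorname{tr}H^*=d$. Then $E\operatorname{tr}H(\log H-\log H^*)\ge(E\|H-H^*\|_1)^2/(2d)$. This is the noncommutative Pinsker inequality (Hiai, Ohya, and Tsukada 1981).
4. On the line, $W(\mu,\mathcal N(0,1))^2$ is at most twice the relative entropy of $\mu$ with respect to $\mathcal N(0,1)$ (Talagrand 1996).

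The first lemma is essentially due to Hua, Song, and Tudose (2026); see also Ercan (2026, sec. 1.11). I include a proof of the form needed here.

**Lemma A.1.** Let $Y\in\mathbb R^d$ take finitely many values and satisfy $Ee^{u\cdot Y}\le e^{\alpha|u|^2/2}$ for all $u$. Put $\gamma=4c_0^2\alpha$. There is a pair $(G,\Delta)$ with $G\sim\mathcal N(0,\gamma I)$, $0\le\Delta\le\gamma I$, and $E\Delta=\operatorname{cov}Y$, such that

$$Y+G^*\overset d=G+\Delta^{1/2}g .$$

Here $G^*\sim\mathcal N(0,\gamma I)$ is independent of $Y$, and $g$ is standard normal and independent of $(G,\Delta)$.

*Proof.* Rescale so that $\gamma=1$. Write $Y=y_\iota$, where $P(\iota=i)=p_i>0$ and the $y_i$ are distinct. Result 1 gives a coupling with $E(G\mid Y)=2Y$. Its equal mixture with the independent coupling has $E(G\mid Y)=Y$ and $P(\iota=i\mid G)\ge p_i/2$.

For affine functions $\ell_i$, consider

$$\Psi(\ell)=E\log\sum_ip_ie^{\ell_i(G)}-\sum_ip_i\ell_i(y_i).$$

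Since $EY=0$, adding a common affine function to the $\ell_i$ does not change $\Psi$. We may thus impose $\sum_ip_i\ell_i=0$, and then

$$\Psi(\ell)-\log\min_ip_i\ge E\{\max_i\ell_i(G)-\ell_\iota(G)\}\ge\tfrac12E\max_i\ell_i(G).$$

The last expression is continuous, positively homogeneous, and positive for $\ell\ne0$. Hence $\Psi$ attains its minimum. At a minimizer, the functions $\pi_i=p_ie^{\ell_i}/\sum_lp_le^{\ell_l}$ satisfy $E\pi_i(G)=p_i$ and $EG\pi_i(G)=p_iy_i$.

Each $\pi_i$ is log-concave. Let $T_i$ be the map given by result 2 for the density $\pi_i/p_i$. Take independent Brownian motions $B,B^*$, independent of $\iota$, and redefine $G=T_\iota(B_1)$. This vector is standard normal, and Itô's formula gives

$$G=Y+\int_0^1J_t\,dB_t,\qquad J_t=E\{\nabla T_\iota(B_1)\mid\iota,B_t\},\qquad J_tJ_t'\le I .$$

By Lévy's characterization,

$$G^*=\int_0^1J_t\,dB_t+\int_0^1(I-J_tJ_t')^{1/2}\,dB_t^*$$

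is standard normal given $\iota$. Given $(\iota,B)$, the second integral is centered normal with covariance $\Delta=\int_0^1(I-J_tJ_t')\,dt$. This proves the identity in distribution. Comparing covariances gives $E\Delta=\operatorname{cov}Y$. ∎

The matrix $\Delta$ may depend strongly on $G$. The next lemma shows that its conditional mean depends little on a noisy copy of $G$. The argument is of the kind used by Nayak (1999) for quantum random access codes.

**Lemma A.2.** Let $G\in\mathbb R^d$ be standard normal. Let $H$ be a jointly defined $d\times d$ matrix with $EH=I$ and $b_0I\le H\le bI$, where $b_0>0$. For an integer $r\ge1$, put $\tilde G=r^{-1/2}G+(1-1/r)^{1/2}g$, with $g$ standard normal and independent of $(G,H)$. Then

$$E\|E(H\mid\tilde G)-I\|_1\le d\,(2r^{-1}\log b)^{1/2}.$$

*Proof.* Write $G=r^{-1/2}(G_1+\cdots+G_r)$, where the $G_i$ are independent standard normal vectors and $(G_1,\ldots,G_r)$ is conditionally independent of $H$ given $G$. Each $(H,G_i)$ has the distribution of $(H,\tilde G)$.

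Let $H_i=E(H\mid G_1,\ldots,G_i)$, so $H_0=I$. The martingale property makes the following sum telescope:

$$\sum_{i=1}^rE\operatorname{tr}H_i(\log H_i-\log H_{i-1})=E\operatorname{tr}H_r\log H_r\le d\log b .$$

By result 3, $\sum_i(E\|H_i-H_{i-1}\|_1)^2\le2d^2\log b$. Since $E(H_i-H_{i-1}\mid G_i)=E(H\mid G_i)-I$, Jensen's inequality shows that each $E\|H_i-H_{i-1}\|_1$ is at least the quantity to be bounded. ∎

**Lemma A.3.** Let $Y_1,\ldots,Y_n$, $n\ge2$, be independent copies of $Y\in\mathbb R^d$. Suppose that $Ee^{u\cdot Y}\le e^{\alpha|u|^2/2}$ for all $u$, and that $A_0=I-n\operatorname{cov}Y$ is positive definite. Put $S=\sum_jY_j+A_0^{1/2}g_0$, with $g_0$ an independent standard normal vector. Then

$$W(S,\mathcal N(0,I))^2\le Cd(\alpha\log n)^{1/3}.$$

*Proof.* Conditional expectations of $Y$ on finite partitions satisfy the hypotheses and approximate $Y$ in $L^2$, so we may assume that $Y$ takes finitely many values. Let $\gamma,G,\Delta$ be as in Lemma A.1, and put $x=\gamma\log n$. The squared distance is always at most $2d$, so we may assume that $x\le\frac12$. Then $\gamma\le1$. Set $r=\lceil x^{-2/3}\log n\rceil$.

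*Step 1: reusing one Gaussian vector.* Let $Z$ be $G$ plus an independent $\mathcal N(0,(r-1)\gamma I)$ vector. By Lemma A.1,

$$Y+Z^*\overset d=Z+\Delta^{1/2}g,$$

where $Z^*$ is independent of $Y$ and both $Z$ and $Z^*$ are $\mathcal N(0,r\gamma I)$.

Start with $Z_0\sim\mathcal N(0,r\gamma I)$. For $j=1,\ldots,n$, use fresh randomness to draw, in order:

- $\Delta_j$ from the distribution of $\Delta$ given $Z=Z_{j-1}$;
- an independent standard normal $g_j$;
- $(Y_j,Z_j)$ from the distribution of $(Y,Z^*)$ given $Y+Z^*=Z_{j-1}+\Delta_j^{1/2}g_j$.

By induction, $Y_1,\ldots,Y_j,Z_j$ are independent and have the required distributions. Indeed, $(Y_j,Z_j)$ has the distribution of $(Y,Z^*)$, and it is generated from $Z_{j-1}$, which is independent of the earlier $Y$'s. Summing over $j$ gives

$$S=R+Z_0-Z_n,\qquad R=A_0^{1/2}g_0+\sum_j\Delta_j^{1/2}g_j .\tag{A.1}$$

*Step 2: the accumulated covariance.* Put $A=A_0+\sum_j\Delta_j$, so $EA=I$. The conditional mean of $\Delta_j$ given the earlier steps is $E(\Delta_j\mid Z_{j-1})$. The differences $\Delta_j-E(\Delta_j\mid Z_{j-1})$ are therefore orthogonal, and the expected trace norm of their sum is at most

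$$(dnE\operatorname{tr}\Delta^2)^{1/2}\le d\gamma^{1/2}.$$

Apply Lemma A.2 to $H=n\Delta+A_0\le n^2I$. It gives

$$nE\|E(\Delta\mid Z)-E\Delta\|_1\le2d(r^{-1}\log n)^{1/2}.$$

Each $Z_{j-1}$ has the distribution of $Z$, so

$$E\|A-I\|_1\le d\gamma^{1/2}+2d(r^{-1}\log n)^{1/2}\le Cdx^{1/3}.\tag{A.2}$$

*Step 3: stopping direction by direction.* Define recursively

$$A_j=A_{j-1}+P_j\Delta_jP_j,$$

where $P_j$ is the orthogonal projection on the eigenvectors of $A_{j-1}$ with eigenvalue at most 1. An eigenvector with eigenvalue above 1 is unaffected by all later steps. Thus the $P_j$ decrease, and $A_j\le(1+\gamma)I$ for all $j$. Put

$$\tilde R=A_0^{1/2}g_0+\sum_jP_j\Delta_j^{1/2}g_j+\{(1+\gamma)I-A_n\}^{1/2}g_{n+1},$$

with $g_{n+1}$ a new standard normal vector. The terms are conditionally centered normal, and their conditional covariances sum to $(1+\gamma)I$. Successive conditioning gives $E\exp\{iu\cdot\tilde R+(1+\gamma)|u|^2/2\}=1$. Hence $\tilde R\sim\mathcal N(0,(1+\gamma)I)$.

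By orthogonality and $E\operatorname{tr}A=d$,

$$E|R-\tilde R|^2=E\operatorname{tr}(A-A_n)+E\operatorname{tr}\{(1+\gamma)I-A_n\}=\gamma d+2E\operatorname{tr}(A-A_n).$$

Let $P=P_{n+1}$. Since $PP_j=P$ for every $j$, we have $PAP=PA_nP$. Also $A_n\ge I$ on the range of $I-P$. Therefore

$$\operatorname{tr}(A-A_n)=\operatorname{tr}(I-P)(A-A_n)\le\operatorname{tr}(I-P)(A-I)\le\|A-I\|_1 .$$

Combining this with (A.1) and (A.2),

$$W(S,\mathcal N(0,I))^2\le Cd(x^{1/3}+\gamma+r\gamma)\le Cdx^{1/3}.\qquad∎$$

**Proof of Proposition 1.** For $L>0$, put $M=(n\operatorname{cov}Y+LI)^{1/2}$ and

$$S=M^{-1}\Big(\sum_jY_j+L^{1/2}g_0\Big),$$

with $g_0$ an independent standard normal vector. Then $\operatorname{cov}S=I$. Lemma A.3 applies to every orthogonal projection of $M^{-1}Y$, with $\alpha=1/L$. Set $s=\varepsilon/3$ and $L=C\varepsilon^{-12}\log n$. For $C$ large enough, every $k$-dimensional projection of $S$ is within squared distance $s^4k$ of the standard normal distribution.

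We need one coupling that works in all directions. Let $S^*=(1-s^2)^{1/2}S+sg$, with $g$ another independent standard normal vector. By convexity of relative entropy, every $k$-dimensional projection of $S^*$ has relative entropy at most $s^4k/(2s^2)=s^2k/2$ with respect to the standard normal distribution.

Fix a matrix $Q\ge0$, and use coordinates in which it is diagonal with decreasing entries. Following Talagrand (1996), transform each $S_i^*$ monotonically, given $S_1^*,\ldots,S_{i-1}^*$, to a standard normal variable $U_i$. Then $U$ is standard normal. Result 4 and the chain rule for relative entropy give

$$\sum_{i\le k}E(S_i^*-U_i)^2\le s^2k\quad\text{for every }k.$$

Summation by parts yields $E(S^*-U)'Q(S^*-U)\le s^2\operatorname{tr}Q$. Since $\operatorname{cov}(S-S^*)\le2s^2I$,

$$E(S-U)'Q(S-U)\le9s^2\operatorname{tr}Q=\varepsilon^2\operatorname{tr}Q .$$

As the coupling of $S$ with a standard normal $U$ varies, the matrices $E(S-U)(S-U)'$ form a compact convex set. The minimax theorem, applied over $Q\ge0$ with trace 1, gives a single coupling with $E(S-U)(S-U)'\le\varepsilon^2I$.

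Draw $(Y_1,\ldots,Y_n,g_0)$ from its conditional distribution given $S$. The left side of (7) is then at most

$$\varepsilon|Mu|+L^{1/2}|u|\le\varepsilon n^{1/2}\operatorname{sd}(u\cdot Y)+2L^{1/2}|u| .\qquad∎$$

## APPENDIX B: PROOFS OF THEOREMS 1 AND 2

**Lemma B.1.** Every sequence of exact schemes of size $N$ for $F$ has a subsequence converging weakly to an exact scheme. Along it, the distribution of $\bar h$ converges in $W$ for every $h\in L^2(F)$.

*Proof.* The fixed marginals give tightness and are preserved in the limit. Convergence is clear for bounded continuous $h$. These functions are dense in $L^2(F)$, and $\|\bar h-\bar g\|_2\le\|h-g\|_2$ under every exact scheme. ∎

I prove the theorems for a general space satisfying (5). The pairs $(f,\|f\|)$ form a separable subset of $L^2(F)\times\mathbb R$. By Lemma B.1, it suffices to treat the span of finitely many members of a countable dense subset. Ignoring constants, we may thus write $f-Ef=u\cdot Y(X)$ and $\|f\|=|u|$, where $Y(X)$ satisfies the hypothesis of Proposition 1.

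I prove (4) with $6\varepsilon\operatorname{sd}(h)$ as the middle term, which is equivalent. If $N<6\varepsilon^{-3}$, simple random sampling suffices, because $\operatorname{sd}(h)\le\operatorname{sd}(h-f)+\|f\|$. Otherwise put $m=\lceil1/\varepsilon\rceil+1$ and $n=\lfloor N/m\rfloor$. Then $n\ge2$, $n\ge\varepsilon N/6$, and $m/N\le\varepsilon^2$.

**The scheme.** Proposition 1 couples a simple random sample of size $n$, called a block, with a standard normal vector $U$. Represent the block as a measurable function of $(U,U^*)$, where $U^*$ is an independent standard normal variable.

Take independent standard Brownian motions $\tilde B_1,\ldots,\tilde B_m$ on $[0,1]$ and put

$$B_i=\Big(\frac m{m-1}\Big)^{1/2}\Big(\tilde B_i-\frac1m\sum_l\tilde B_l\Big).$$

This is the usual antithetic normal construction (Craiu and Meng 2005). Let $B_1^*,\ldots,B_m^*$ be further independent scalar Brownian motions, and generate block $i$ from $(B_i(1),B_i^*(1))$. Draw the remaining $N-mn<m$ points independently from $F$. Each $B_i$ is a standard Brownian motion in the joint filtration, so the scheme is exact.

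Let $\chi$ be a square integrable functional of one pair $(B,B^*)$, and let $\chi_i$ be its value on the $i$th pair. The joint covariation matrix of all the Brownian motions is at most $m/(m-1)$ times the identity. Itô's representation theorem therefore gives

$$\operatorname{var}\sum_i\chi_i\le\frac{m^2}{m-1}\operatorname{var}\chi\le2m\operatorname{var}\chi .\tag{B.1}$$

Assume that $Eh=0$. For a vector $w$, define on one block

$$\psi=n^{-1/2}\sum_{j\le n}h(\mathbf X_j)-w\cdot U .$$

Because $\sum_iB_i(1)=0$, we have, for every $w$,

$$N^{1/2}\bar h=(n/N)^{1/2}\sum_i\psi_i+\eta,\qquad\|\eta\|_2\le\varepsilon\operatorname{sd}(h),\tag{B.2}$$

where $\eta$ comes from the remaining points.

**Proof of Theorem 1.** Take $w=n^{-1/2}M'u$. By (7), (B.1), and (B.2),

$$N^{1/2}\operatorname{sd}(\bar h)\le(1+\varepsilon)\Big\{\operatorname{sd}(h-f)+\varepsilon\operatorname{sd}(f)+C\varepsilon^{-6}\Big(\frac{\log n}n\Big)^{1/2}\|f\|\Big\}+\varepsilon\operatorname{sd}(h).$$

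We may assume that $\operatorname{sd}(h-f)\le\operatorname{sd}(h)$, since otherwise the assertion for $f=0$ is stronger. Then $\operatorname{sd}(f)\le2\operatorname{sd}(h)$, and the required bound follows from $n\ge\varepsilon N/6$. For additive functions, (3) allows $\|a\|=\frac12\kappa^{1/2}\|a\|_S$. ∎

**Proof of Theorem 2.** Now choose $w$ so that $E\psi U=0$. Then $|w|\le\operatorname{sd}(h)$, and independence within a block gives $\|\psi\|_4\le C\|h\|_4$. Write

$$\psi=\int_0^1v_t\cdot dB_t+\int_0^1v_t^*\,dB_t^*,\qquad\xi=\int_0^1(|v_t|^2+v_t^{*2})\,dt,\qquad\sigma^2=E\xi=E\psi^2 .$$

Since $\int_0^tEv_s\,ds=E\psi B_t=tE\psi U=0$, we have $Ev_t=0$ for almost every $t$. The total quadratic variation of the martingale ending at $\sum_i\psi_i$ is

$$\tau=\sum_i\xi_i-\frac1{m-1}\int_0^1\Big(\Big|\sum_iv_{it}\Big|^2-\sum_i|v_{it}|^2\Big)dt .$$

Apply (B.1) to $\xi$ and to each coordinate of $v_t$. The Burkholder–Davis–Gundy inequality gives $\|\xi\|_2\le C\|\psi\|_4^2$, so

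$$E|\tau-m\sigma^2|\le(2m)^{1/2}\|\xi\|_2+6\sigma^2\le Cm^{1/2}\|h\|_4^2 .$$

By the Dambis–Dubins–Schwarz theorem, $\sum_i\psi_i$ is a Brownian motion evaluated at the stopping time $\tau$. Its mean squared difference from the value at time $m\sigma^2$ is $E|\tau-m\sigma^2|$.

By (B.2), $N^{1/2}\bar h$ is therefore within $C\varepsilon^{1/4}\|h\|_4$ of a centered normal distribution. Matching the variance at most doubles this distance. ∎

## APPENDIX C: PROOFS OF THEOREM 3 AND ITS COROLLARIES

Here each sample point is generated by a Brownian motion, and the motions are correlated according to their current states. For related uses of Itô's formula, see Eldan et al. (2020) and Song (2026, lemma 2.4). The next lemma is a block version of covariance bounds in vector balancing (Dadush, Garg, Lovett, and Nikolov 2019; Harshaw et al. 2024).

**Lemma C.1.** Let $J$ be formed by stacking $d\times p$ matrices $J_1,\ldots,J_N$ of operator norm at most 1, and let $0<\theta<1$. There is a positive definite matrix $\Omega$, continuous in $J$, whose $d\times d$ diagonal blocks are identities, such that for all $e$ and $w$,

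$$(e+Jw)'\Omega(e+Jw)\le\frac{|e|^2}{1-\theta}+\frac{|w|^2}\theta .$$

*Proof.* Maximize $\log\det\Omega-\theta\operatorname{tr}(JJ'\Omega)$ over positive definite matrices with identity diagonal blocks. The feasible set is bounded, and the objective is strictly concave and tends to $-\infty$ at singular matrices. The maximizer thus exists, is unique, and is continuous in $J$.

At the maximizer, $\Omega^{-1}-\theta JJ'$ is block diagonal. Since $(\Omega^{-1})_{jj}\ge(\Omega_{jj})^{-1}=I$, its blocks are at least $(1-\theta)I$. Hence $\Omega^{-1}\ge(1-\theta)I+\theta JJ'$. With $y=\Omega(e+Jw)$, the Cauchy–Schwarz inequality gives

$$y'\Omega^{-1}y=y\cdot e+J'y\cdot w\le(y'\Omega^{-1}y)^{1/2}\Big(\frac{|e|^2}{1-\theta}+\frac{|w|^2}\theta\Big)^{1/2}.\qquad∎$$

**Lemma C.2.** Let $X\sim F$ be a measurable function of the path of a Brownian motion $B$. Let $f_u\in L^2(F)$ be linear in $u\in\mathbb R^p$, with

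$$f_u(X)-Ef_u=\int L_tu\cdot dB_t,\qquad L_t'L_t\le Q_t,$$

where $Q_t$ is nonrandom and integrable. There is an exact scheme such that, for all $h\in L^2(F)$ and all $u$,

$$\operatorname{var}\sum_jh(\mathbf X_j)\le\frac{N\operatorname{var}(h-f_u)}{1-\theta}+\frac1\theta\int u'Q_tu\,dt .$$

*Proof.* Write $L_t=J_tQ_t^{1/2}$, with $J_t$ adapted and of norm at most 1. Choose adapted step processes $J^\nu$ of norm at most 1 that converge to $J$ almost everywhere in time and probability.

For fixed $\nu$, construct $B_1,\ldots,B_N$ one time interval at a time. At the start of an interval, evaluate $J^\nu$ on each of the $N$ paths. Continue the paths as a joint Brownian motion with the covariance $\Omega$ of Lemma C.1. Each $B_j$ is a standard Brownian motion in the joint filtration, so the resulting scheme is exact.

Write $h(X)-Eh=\int v_t\cdot dB_t$. The Itô isometry and Lemma C.1, with $w=Q_t^{1/2}u$, give

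$$\operatorname{var}\sum_jh(\mathbf X_j)\le\frac N{1-\theta}E\int|v_t-J_t^\nu Q_t^{1/2}u|^2dt+\frac1\theta\int u'Q_tu\,dt .$$

By dominated convergence, the expectation tends to $\operatorname{var}(h-f_u)$. Apply Lemma B.1. ∎

**Proof of Corollary 3.** Take $Z=B_1$ and $f_u=u\cdot T$. The integrand is $E\{\nabla f_u(B_1)\mid B_t\}$, whose length is at most $|u|$. Use $Q_t=I$ on $[0,1]$. ∎

**Proof of Theorem 3.** As in Appendix B, it suffices to treat a finite-dimensional space of additive functions with $\sum_k[a_k]^2<\infty$. Define the quadratic forms

$$D_s(g)=\frac1{4\pi}\iint\{g(x)-g(y)\}^2e^{-s(x-y)^2/4}\,dx\,dy,$$

so that $\int_1^\infty D_s(g)\,ds=[g]^2$. If a variable $\zeta$ has density at most $(b/2\pi)^{1/2}e^{-s(x-x_0)^2/2}$, then

$$\operatorname{var}g(\zeta)\le bD_s(g).\tag{C.1}$$

To see this, write the variance using two independent copies and use $(x-x_0)^2+(y-x_0)^2\ge(x-y)^2/2$.

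*Case (G).* Write $X_k=b_k\cdot B_1$, where $|b_k|=1$ and $\sum_kb_kb_k'\le\Lambda I$. The Itô integrand of $a(X)$ is $v_t=\sum_kc_{kt}b_k$, where

$$c_{kt}=s\operatorname{cov}(a_k(X_k),X_k\mid B_t),\qquad s=(1-t)^{-1}.$$

By the Cauchy–Schwarz inequality and (C.1),

$$|v_t|^2\le\Lambda\sum_kc_{kt}^2\le\Lambda s^2\sum_kD_s(a_k).$$

The right side is a nonrandom quadratic form in $a$. Since $ds=s^2dt$, its integral is $\Lambda\sum_k[a_k]^2$, and Lemma C.2 gives (8). Integrating the expectation of the first inequality also gives

$$\operatorname{var}a\le\Lambda\sum_k\operatorname{var}a_k .\tag{C.2}$$

*Case (L).* First consider any density $e^{-V}$ with $\nabla^2V\ge sI$ and $\partial_k^2V\le b$. I use the inequality

$$\operatorname{var}a\le(b/s)\sum_k\operatorname{var}a_k,\tag{C.3}$$

which follows from Ascolani, Lavenant, and Zanella (2024). Here is a direct proof. For smooth compactly supported $\phi$, put $g_k=\partial_kV\,\partial_k\phi-\partial_k^2\phi$ and $g=\sum_kg_k$. Integration by parts gives

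$$Eg_k^2=E\{(\partial_k^2\phi)^2+\partial_k^2V(\partial_k\phi)^2\},\qquad Eg^2=E\{\operatorname{tr}(\nabla^2\phi)^2+\nabla\phi'\,\nabla^2V\,\nabla\phi\}.$$

Thus $\sum_kEg_k^2\le(b/s)Eg^2$. Each $g_k$ has mean 0 given the coordinates other than $X_k$, so

$$\operatorname{cov}(a,g)=\sum_k\operatorname{cov}(a_k,g_k)\le\Big\{\frac bs\sum_k\operatorname{var}a_k\Big\}^{1/2}\|g\|_2 .$$

Such $g$ are dense among square integrable functions of mean 0 (Cordero-Erausquin, Fradelizi, and Maurey 2004), which proves (C.3).

The bound $\partial_k^2V\le b$ implies that the conditional density of $X_k$ given the other coordinates is at most $(b/2\pi)^{1/2}$. The marginal density inherits this bound. It is also $s$-strongly log-concave, and $\operatorname{cov}X\le s^{-1}I$ (Brascamp and Lieb 1976). Hence (C.1) applies to $X_k$, with $x_0$ its mode, and

$$|\operatorname{cov}(a,X)|^2\le s^{-1}\operatorname{var}a\le(b/s)^2\sum_kD_s(a_k).\tag{C.4}$$

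Now use stochastic localization (Eldan 2013; Klartag and Putterman 2023). It represents a vector satisfying (L) as a function of a Brownian path on $[0,\infty)$. Given the path up to time $t$, the density of $X$ is proportional to $\exp\{-V(x)+y_t\cdot x-t|x|^2/2\}$ for some random $y_t$. The Itô integrand $v_t$ of $a(X)$ is the covariance of $a(X)$ and $X$ under this density.

Apply (C.4) with $s=1+t$ and $b=\beta+t$ to obtain

$$|v_t|^2\le\beta^2\sum_kD_{1+t}(a_k).$$

Lemma C.2 again gives (8). ∎

**Proof of Corollary 2.** Composition with a monotone function does not increase total variation, so we may assume (G) or (L) itself. Let $t_k=\operatorname{TV}(a_k)$, and let $\tilde a_k(x)$ be the average of $a_k$ over $[x,x+1/N]$. From $\int\{a_k(x+z)-a_k(x)\}^2dx\le t_k^2|z|$ we get

$$\int(a_k-\tilde a_k)^2dx\le\frac{t_k^2}N,\qquad\int\{\tilde a_k(x+z)-\tilde a_k(x)\}^2dx\le t_k^2\min(|z|,Nz^2).$$

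The second inequality gives $[\tilde a_k]^2\le Ct_k^2\log N$. The first, together with (C.2) or (C.3) and the bound on the marginal densities, gives $\operatorname{var}(a-\tilde a)\le\Lambda N^{-1}\sum_kt_k^2$. Apply (8) to $\tilde a$, using

$$\operatorname{var}(h-\tilde a)\le(1+\theta)\operatorname{var}(h-a)+(1+\theta^{-1})\operatorname{var}(a-\tilde a)$$

and $(1+\theta)/(1-\theta)\le1+4\theta$. ∎

## APPENDIX D: PROOF OF THEOREM 4

(a) Let $X_1=\cdots=X_K$ equal 0 with probability $p=1/(2N)$ and 1 otherwise. A centered Bernoulli variable $\zeta$ with this parameter satisfies

$$\log Ee^{t\zeta}\le\frac{(1-2p)t^2}{4\log\{(1-p)/p\}}\le\frac{t^2}{4\log N}$$

(Kearns and Saul 1998). Every centered additive function equals $t\zeta$ with $t^2\le K\sum_k(\operatorname{osc}a_k)^2$. Hence $\kappa\le2K/\log N$.

Take $h=N^{1/2}K^{-1}\sum_k1\{x_k=0\}$. Then $\operatorname{var}h\le\frac12$, and linear interpolation on $[p,1]$ gives $\|h\|_S^2=N/\{K(1-p)\}\le2N/K$. Under any exact scheme, $N^{1/2}\bar h$ is an integer with mean $\frac12$. Its variance is therefore at least $\frac14$.

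(b) Let $Z$ be standard normal in $\mathbb R^d$, with $d=11N$. Take as inputs the $d(d-1)$ variables $(Z_i\pm Z_l)/\sqrt2$, $i<l$. Their coefficient vectors satisfy $\sum_kb_kb_k'=(d-1)I$, so $\Lambda=d-1$.

The functions $h_{il}=\sin Z_i\sin Z_l$ have the stated form. They have mean 0 and variance $\mu^2$, where $\mu=E\sin^2Z_1=(1-e^{-2})/2$ and $\mu^2>2/11$.

An exact scheme for the inputs determines one for $Z$. Let $s_j\in\mathbb R^d$ be the vector of sines of the coordinates of its $j$th point, and put $H=\sum_js_js_j'$. Then $H_{ii}\le N$, and

$$\sum_{i,l}H_{il}^2=\sum_{j,j'}(s_j\cdot s_{j'})^2\ge\sum_j|s_j|^4 .$$

Since $E|s_j|^4\ge d^2\mu^2$, we have $\sum_{i\ne l}EH_{il}^2\ge Nd^2\mu^2-dN^2$. For some pair $i\ne l$, therefore,

$$N\operatorname{var}\bar h_{il}=N^{-1}EH_{il}^2\ge\mu^2-\frac1{11}\ge\frac{\mu^2}2>.09 .\qquad∎$$
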